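# The Price of Convexity in Dithered One-Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$r$ matrix observed through $m$ dithered one-bit samples is usually sought among the consistent matrices of small nuclear norm. We ask how much accuracy is lost by using the nuclear norm in place of the rank. Let $\lambda$ be the number of samples per degree of freedom. With the tightest nuclear norm threshold, we prove that the convex feasible set has worst-case entrywise $\ell_q$ radius of exact order $\lambda^{-\min\{2/3,\,1/q\}}$ for $q\neq3/2$, for every rank and without logarithmic factors. Convexity therefore costs nothing in the Frobenius norm, but it slows the mean absolute error from nearly $1/m$ to $m^{-2/3}$. For matrices of coherence $\mu\le\lambda$, the $\ell_1$ loss is a factor $\mu^{1/3}$, up to logarithms. Exact minimization does not restore the rate $1/m$. For every weight of an added Frobenius term, the minimizer has mean absolute error at least of order $\lambda^{-3/4}$ on some matrix of rank at most two.

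## I. Introduction

Matrix completion asks for a low-rank matrix given some of its entries. Since rank constraints are hard to handle, the usual remedy is to constrain or minimize the nuclear norm.

In the dithered one-bit version of the problem, a sample only reveals whether an entry lies above or below a known random threshold. Each sample is a linear inequality, and together the samples confine the matrix to a polyhedron. The low-rank part of this polyhedron shrinks as samples accumulate. We determine how fast its convex relaxation shrinks.

### A. Related Works

Eamaz, Yeganegi and Soltanalian [1] call this shrinkage the *finite-volume property*. They show that two bounded rank-$r$ matrices with the same samples differ by $m^{-1/2}$ in mean absolute error and by $m^{-1/4}$ in root-mean-square error, up to logarithms. For reconstruction they propose a convex feasible set and a convex program; see also [2]. Their guarantees require the estimate to have rank at most $r$, which neither convex formulation ensures.

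Over nuclear norm and max-norm balls, the optimal root-mean-square rate in one-bit completion is $m^{-1/4}$ [3], [4]. For a fixed matrix of exact rank $r$, a penalized estimator attains $m^{-1/2}$ up to logarithms [5].

More is known for Gaussian and subgaussian measurements. Consistent basis pursuit has a guarantee of order $m^{-1/4}$ in [6], where experiments show decay close to $1/m$. For approximately sparse signals the rate is $m^{-1/3}$ [7], [8]. Chen, Mazumdar and Yuan [10], building on [9], recently showed that no decoder beats this rate, also for approximately low-rank matrices. From these works we borrow the idea that an error of size $t$ is tested only by the dithers within distance $t$ of the signal.

The closest negative results we know for exactly structured signals concern other models. The maximum $\ell_1$-margin classifier fails to adapt to sparsity [11], and nuclear norm completion can amplify adversarial noise [12].

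### B. Motivations

With a rank constraint, standard learning theory gives mean absolute error of nearly $1/m$; see (4) below. The lower bounds of [3] and [10] do not preclude this rate for a convex decoder, because their hard signals are not exactly low-rank. This leaves a natural question about the objects of [1]. *When the true matrix has rank $r$, do the convex feasible set and the convex program inherit the accuracy of the rank constraint?*

### C. Contribution

The answer is yes in entrywise $\ell_q$ for $q>3/2$, and no in $\ell_1$.

- Proposition 1 bounds the distribution of the entrywise errors of every bounded consistent matrix, whatever its rank.
- Theorem 1 gives the exact order of the radius of the convex feasible set. It improves the exponents $1/2$ and $1/4$ of [1] to $2/3$ and $1/2$, with no rank assumption on the estimate. Its Frobenius bound is optimal among all decoders and, unlike that of [5], is uniform and free of logarithms.
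- Theorem 2 determines the dependence on coherence.
- Theorem 3 shows that the minimizer itself loses a power of $m$. We do not determine its exact $\ell_1$ exponent, which we confine to $[2/3,3/4]$.

### D. Notation

Matrices are $n_1\times n_2$ with $n_1\le n_2=n$, and $N=n_1n_2$. The nuclear, Frobenius and operator norms are $\|\cdot\|_\star$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. We write $A_i$ for row $i$ of $A$, $\odot$ for the Hadamard product, and $\mathbf 1$ for the all-ones vector. The constants $c,C$, and those hidden in $\lesssim$, are positive and universal.

If $X=U\Sigma V^\top$ is a compact singular value decomposition, then
$$\mathcal P_T(A)=UU^\top A+AVV^\top-UU^\top AVV^\top$$
projects onto the tangent space $T$ at $X$. We use the subgradient inequality
$$\|X+H\|_\star\ge\|X\|_\star+\langle UV^\top,H\rangle+\|\mathcal P_{T^\perp}H\|_\star. \tag{1}$$
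For $\mu\ge1$, we call $X$ *$\mu$-coherent* if $\|U_i\|_2^2\le\mu r/n_1$ and $\|V_j\|_2^2\le\mu r/n_2$ for all $i,j$.

## II. The Radius of the Convex Feasible Set

We first fix the sampling model. We then state a tail bound for consistent matrices and deduce the radius of the feasible set from it.

### A. Dithered One-Bit Sampling

Let
$$\mathcal B=\{Z:\|Z\|_{\max}\le\alpha\},\qquad \mathcal K^r=\{X\in\mathcal B:\operatorname{rank}X\le r\}.$$
A sample consists of a uniform location $(i,j)$, a dither $\tau$ uniform on $[-\zeta,\zeta]$ with $\zeta\ge\alpha$, and the bit $y=\operatorname{sgn}(X_{ij}-\tau)$. The samples are independent, and their number is Poisson with mean $m\le N$. The sets $\mathcal T_{ij}$ of dithers at the different entries are then independent Poisson processes. Put
$$\rho=\frac{\alpha m}{2\zeta N}\le\frac12,\qquad \lambda=\frac{\alpha m}{2\zeta rn}=\frac{\rho N}{rn}=\frac{\rho n_1}{r}. \tag{2}$$
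We assume throughout that $\lambda$ exceeds a sufficiently large universal constant.

The polyhedron $\mathcal C_X$ of *consistent* matrices is defined by the inequalities $y(Z_{ij}-\tau)\ge0$. The feasible set of [1] intersects it with a nuclear norm ball. We take the smallest ball that contains $X$:
$$\mathcal F_X=\{Z\in\mathcal C_X:\|Z\|_\star\le\|X\|_\star\}.$$
Our lower bounds thus apply to every threshold that keeps $X$ feasible. Our upper bounds apply to nuclear norm minimizers, which need no threshold.

The program of [1], with $\kappa\ge0$ the reciprocal of its tuning parameter, is
$$\underset{Z\in\mathcal C_X}{\text{minimize}}\quad\|Z\|_\star+\frac\kappa2\|Z\|_{\mathrm F}^2. \tag{3}$$
Its *boxed* version adds the amplitude constraint $Z\in\mathcal B$. Define the normalized error and the radius by
$$e_q(Z,X)=\frac1\alpha\Big(\frac1N\sum_{i,j}|Z_{ij}-X_{ij}|^q\Big)^{1/q},\qquad R_q(X)=\sup_{Z\in\mathcal F_X\cap\mathcal B}e_q(Z,X).$$

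The rank-constrained benchmark follows from known tools and is used only for comparison. By Warren's bound on sign patterns, applied as in [13], the sets $\{(i,j,\tau):\tau\le X_{ij}\}$ with $\operatorname{rank}X\le r$ have VC dimension $O(rn)$. A sample with $|\tau|\le\alpha$ separates $X,Y\in\mathcal K^r$ with probability $e_1(Y,X)/2$. The $\varepsilon$-net theorem [14] then gives, with high probability,
$$e_1(Y,X)\lesssim\frac{\log\lambda}{\lambda}\quad\text{for all }X,Y\in\mathcal K^r\text{ with the same bits.} \tag{4}$$

### B. A Tail Form of the Finite-Volume Property

Let $f_H(t)$ be the fraction of entries with $|H_{ij}|\ge\alpha t$.

**Proposition 1.** *With probability at least $1-e^{-rn}$, for all $X\in\mathcal K^r$, all $Z\in\mathcal C_X\cap\mathcal B$ and all $t>0$, the error $H=Z-X$ satisfies*
$$f_H(t)\le\frac{C}{t^{3/2}}\left(\frac{\|H\|_\star}{\alpha\sqrt{rN\lambda}}+\frac1\lambda\right).$$

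The proof is in Appendix A. The exponent $3/2$ is responsible for the transition in the next theorem.

### C. Sharp Recovery Guarantee

**Theorem 1.** *Let $1\le q<\infty$ and $q\ne3/2$. With probability at least $1-3e^{-crn}$,*
$$c\,\lambda^{-\min\{2/3,\,1/q\}}\le\sup_{X\in\mathcal K^r}R_q(X)\le C_q\,\lambda^{-\min\{2/3,\,1/q\}},$$
*where $C_q$ depends only on $q$. On the same event:*

1. *The lower bound holds at a matrix $X$ that does not depend on the samples.*
2. *The upper bound holds, for all $X\in\mathcal K^r$, for every minimizer of the boxed program (3) with $\kappa\alpha\le\sqrt{r/N}$.*
3. *Every decoder has $e_q\ge c\lambda^{-1/q}$ for some $X\in\mathcal K^r$.*

The proof is in Appendix B. At $q=3/2$ it gives the upper bound with an extra factor $(\log\lambda)^{2/3}$.

The loss in $\ell_1$ arises as follows. Suppose a fraction $1/\lambda$ of the rows are *bright*, meaning that their entries have size $\alpha$. The samples cannot resolve these rows. This contributes only $1/\lambda$ to the mean absolute error, but it frees a large amount of nuclear norm. A consistent matrix can spend that amount on an error of order $\lambda^{-2/3}$ throughout the other rows.

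### D. The Role of Coherence

Bright rows make a matrix coherent. The next theorem shows that coherence governs the loss.

**Theorem 2.** *Fix a $\mu$-coherent $X\in\mathcal K^r$. With probability at least $1-n^{-2}$,*
$$R_1(X)\le C\,\frac{\min\{\mu,\lambda\}^{1/3}}{\lambda}\log^2n .$$
*If $\zeta\ge2\alpha$, the same bound holds for every $Z\in\mathcal F_X$, without the box constraint, once its entries are clipped to $[-\alpha,\alpha]$.*

*Conversely, for every $\mu\ge4$ there is a fixed $\mu$-coherent $X\in\mathcal K^r$ such that $R_1(X)\ge c\min\{\mu,\lambda\}^{1/3}/\lambda$ with probability at least $1-2e^{-crn}$.*

The proof is in Appendix C.

## III. Analysis of the Nuclear Norm Minimizer

The bad feasible matrix behind Theorem 1 wastes nuclear norm, so one might expect exact minimization to recover the rate (4). In this section we show that it does not.

### A. A Lower Bound for Every Tuning

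**Theorem 3.** *Let $n_1=n_2=n\to\infty$, $r=2$ and $\log^4n\le\lambda\le n^{1/4}$. With probability tending to one, the following statements hold for all $\kappa\ge0$, both for (3) and for its boxed version.*

*(a) For some $X\in\mathcal K^2$, every minimizer $Z$ has $e_1(Z,X)\ge c\lambda^{-3/4}$.*

*(b) For some $X\in\mathcal K^2$ that does not depend on the samples, every minimizer $Z$ has $e_1(Z,X)\ge c\lambda^{-5/6}$.*

The proof is in Appendix D. The main example consists of a few bright rows on a faint rank-one background. The bright rows admit an almost optimal fit of high rank, and the faint rows can reuse its row space at second-order cost. It then becomes cheaper to erase part of the background and repair the violated inequalities one by one than to reproduce it.

### B. Rate of Decay

**Corollary 1.** *In the setting of Theorem 3, let $\kappa\alpha\le\sqrt2/n$. With probability tending to one, the worst-case $\ell_1$ error of the boxed program over $\mathcal K^2$ lies between $c\lambda^{-3/4}$ and $C\lambda^{-2/3}$. Its worst-case $\ell_q$ error has optimal order for $q>3/2$, and is suboptimal by a power of $\lambda$ for $q<4/3$.*

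*Proof.* Combine Theorems 1 and 3. For the last claim, note that $e_q\ge e_1$, whereas (4) gives $e_q^q\le2^{q-1}e_1\le C_q\lambda^{-1}\log\lambda$ for a rank-constrained decoder. ∎

## Appendix A: Proof of Proposition 1

In all proofs we rescale so that $\alpha=1$. Each $\mathcal T_{ij}$ then has intensity $\rho$, and we extend it to a Poisson process on $\mathbb R$ by adding unobserved points. If $Z\in\mathcal C_X\cap\mathcal B$, no point of $\mathcal T_{ij}$ lies strictly between $X_{ij}$ and $Z_{ij}$. For $Z\in\mathcal B$ the converse holds when no point equals $X_{ij}$, which is almost surely so in our examples.

We use two published results.

- **Regularization** [15, Thm. 2.1]. Take a random graph on $v$ vertices with independent edges of probabilities $p_{ij}$ and adjacency matrix $A$, and let $d_0=v\max p_{ij}$. With probability at least $1-v^{-3}$, deleting the edges at any set of at most $10v/d_0$ vertices leaves a matrix $A'$ with $\|A'-\mathbb EA\|\le C(\sqrt{d_0}+\sqrt{d'})$. Here $d'$ is the largest remaining degree.
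- **Talagrand's inequality** [17]. Let $S$ be a supremum of sums of independent centered terms. Suppose every term is bounded by $t$ and every sum has variance at most $\sigma^2$. Then $S\le C(\mathbb ES+\sigma\sqrt x+tx)$ with probability at least $1-e^{-x}$.

**Lemma 1.** *Let $b_{ij}$ be independent Bernoulli variables of mean $\pi\ge1/n$. Let $\phi_{ij}:\mathbb R\to[0,t]$ be 1-Lipschitz, and let $u\ge n$. With probability at least $1-e^{-u}$, every matrix $E$ satisfies*
$$\Big|\sum(b_{ij}-\pi)\phi_{ij}(E_{ij})\Big|\le\frac\pi4\sum\phi_{ij}(E_{ij})+C\big(\|E\|_\star\sqrt{n\pi}+tu\big).$$

*Proof.* Put $d=n\pi$. Any $\lceil n/d\rceil$ rows contain at most $2n$ ones on average. By Chernoff's bound and a union bound, outside an event of probability $2^{1+n-12n}$, every set of at most $\lceil n/d\rceil$ rows, or of that many columns, contains fewer than $12n$ ones. In that case at most $n/d$ rows and $n/d$ columns have more than $12d$ ones each, and together they contain at most $24n$ ones.

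Let $b'$ be $b$ with all rows and columns having more than $12d$ ones set to zero. Then $\mathbb E\|b-b'\|_1\le25n$.

Let $\varepsilon$ be a matrix of independent random signs. The matrix $\varepsilon\odot b$ is the difference of two Bernoulli matrices of equal mean $\pi/2$. Apply the regularization theorem to the two corresponding bipartite graphs, and use the trivial bound $n$ on the exceptional events. This gives $\mathbb E\|\varepsilon\odot b'\|\lesssim\sqrt d$. Symmetrization and the contraction principle [16], the latter conditional on $b$, now give for either sign
$$\mathbb E\sup_{\|E\|_\star\le\nu}\pm\sum(b_{ij}-\pi)\phi_{ij}(E_{ij})\le2\nu\,\mathbb E\|\varepsilon\odot b'\|+2t\,\mathbb E\|b-b'\|_1\lesssim\nu\sqrt d+tn .$$

For a large constant $K$ and integers $\ell\ge1$, set
$$\Psi(E)=\pi\sum\phi_{ij}(E_{ij})+K(\|E\|_\star\sqrt d+tu),\qquad s_\ell=2^\ell Ktu .$$
On $\{\Psi\le s_\ell\}$ the expected supremum is at most $Cs_\ell/K$, and the variances are at most $ts_\ell$. Talagrand's inequality with $x=2^\ell u$ bounds the supremum by $Cs_\ell/\sqrt K\le s_\ell/8$. Over both signs and all $\ell$, the failure probability is at most $2\sum_\ell e^{-2^\ell u}\le e^{-u}$. Every $E$ has $s_\ell/2\le\Psi(E)\le s_\ell$ for some $\ell$, so its deviation is at most $\Psi(E)/4$. ∎

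The next lemma replaces an entrywise net by random rounding, in the spirit of [19]. This avoids a factor $\log r$.

**Lemma 2.** *For $0<\delta\le1$ there is a set $\mathcal N\subset\mathcal B$ with $\log|\mathcal N|\le Crn\log(2/\delta)$ and the following property. Every $X\in\mathcal K^r$ admits a random $X'\in\mathcal N$ such that $\mathbb E(X'_{ij}-X_{ij})^2\le\delta^2$ for all $i,j$.*

*Proof.* By John's theorem, $X_{ij}=\sqrt r\langle u_i,v_j\rangle$ with $u_i,v_j$ in the unit ball of $\mathbb R^r$ [18]. Round every coordinate, independently and without bias, to an adjacent point of $(\delta/\sqrt r)\mathbb Z$. Each rounding error has variance at most $\delta^2/(4r)$. Each entry of the resulting matrix therefore has mean square error at most $\delta^2/2+\delta^4/16$, and clipping to $[-1,1]$ only reduces this error. The rounded vectors lie in the ball of radius 2, which contains at most $(C/\delta)^r$ grid points by volume comparison. ∎

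We now prove the proposition. Fix a dyadic $t\in[4/\lambda,1]$ and put
$$\phi(h)=\min\{(h-t)_+,\,t\}. \tag{5}$$
Take $\mathcal N$ from Lemma 2 with $\delta=t^{3/2}/40$. Define two kinds of indicators:

- $a_{ij}$ indicates that $\mathcal T_{ij}$ meets $[-1,2]$. Its mean lies in $[\rho,3\rho]$.
- For $X'\in\mathcal N$, $b^{X'}_{ij}$ indicates that $\mathcal T_{ij}$ meets $(X'_{ij}+t/4,\,X'_{ij}+3t/4)$. Its mean lies in $[\rho t/4,\rho t/2]$, and $b^{X'}_{ij}\le a_{ij}$.

All these means are at least $1/n$ by (2). Apply Lemma 1 to $a$ and to every $b^{X'}$, with $u=C_1rn\log(2/t)$. For large $C_1$, all its conclusions hold for all our values of $t$ with probability at least $1-e^{-rn}/2$.

On this event take any $X\in\mathcal K^r$ and $Z\in\mathcal C_X\cap\mathcal B$, and let $\Phi=\sum\phi(H_{ij})$. Suppose $\phi(H_{ij})>0$ and $|X'_{ij}-X_{ij}|\le t/4$. The interval defining $b^{X'}_{ij}$ then lies in $(X_{ij},Z_{ij})$, so $b^{X'}_{ij}=0$. For the random $X'$ of Lemma 2, the event $|X'_{ij}-X_{ij}|>t/4$ has probability at most $t/100$. Hence some $X'\in\mathcal N$ satisfies
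$$\sum b^{X'}_{ij}\phi(H_{ij})\le\frac t{100}\sum a_{ij}\phi(H_{ij})\le\frac{\rho t}{25}\Phi+Ct\big(\|H\|_\star\sqrt{n\rho}+tu\big).$$
By Lemma 1, the left side is at least $\frac3{16}\rho t\Phi-C(\|H\|_\star\sqrt{n\rho t}+tu)$. Thus
$$\rho t\Phi\lesssim\|H\|_\star\sqrt{n\rho t}+tu.$$
Since $\Phi\ge t\,\#\{H_{ij}\ge2t\}$ and $\rho N=rn\lambda$,
$$\frac{\#\{H_{ij}\ge2t\}}N\lesssim\frac{\|H\|_\star}{t^{3/2}\sqrt{rN\lambda}}+\frac{\log(2/t)}{\lambda t}. \tag{6}$$

The mirror-image argument treats negative errors, and $\log(2/t)\lesssim t^{-1/2}$. Monotonicity of $f_H$ gives the proposition for all $t\in[16/\lambda,2]$. For smaller $t$ the claimed bound exceeds one, and for $t>2$ we have $f_H(t)=0$. ∎

## Appendix B: Proof of Theorem 1

**Upper bound.** Let $Z\in\mathcal C_X\cap\mathcal B$ satisfy
$$\|Z\|_\star\le\|X\|_\star+\sqrt r\|H\|_{\mathrm F}.$$
This holds for every $Z\in\mathcal F_X\cap\mathcal B$. It also holds for the minimizers in item 2, because comparison with $X$ gives
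$$\|Z\|_\star-\|X\|_\star\le-\kappa\langle X,H\rangle\le\kappa\sqrt N\|H\|_{\mathrm F}.$$

By (1), $\|\mathcal P_{T^\perp}H\|_\star\le2\sqrt r\|H\|_{\mathrm F}$. Since $\mathcal P_TH$ has rank at most $2r$, we get $\|H\|_\star\le4\sqrt{rN}\,e_2$. Proposition 1 yields
$$e_2^2=\int_0^22tf_H(t)\,dt\lesssim e_2\lambda^{-1/2}+\lambda^{-1},$$
so $e_2\lesssim\lambda^{-1/2}$. A second use of Proposition 1 gives
$$f_H(t)\le\min\{1,\,C\lambda^{-1}t^{-3/2}\}.$$
Therefore $e_q^q=\int_0^2qt^{q-1}f_H(t)\,dt$ is at most $C_q\lambda^{-2q/3}$ for $q<3/2$, and at most $C_q\lambda^{-1}$ for $q>3/2$.

**Lower bound.** The following construction also serves for Theorem 2.

**Lemma 3.** *Let $1\le\mu\le\lambda$. There is a fixed $4\mu$-coherent $X\in\mathcal K^r$ such that, with probability at least $1-2e^{-crn}$:*

*(i) some $X^0\in\mathcal K^r\cap\mathcal F_X$ has the same bits as $X$ and differs from it by $\mu/\lambda$ in at least $N/(16\mu)$ entries;*

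*(ii) $R_1(X)\ge\mu^{1/3}/(90\lambda)$.*

*Proof.* Put $a=\mu/\lambda$ and $g=\lfloor n_1/(2r\mu)\rfloor$. By (2), $n_1/(2r\mu)\ge1$, so $g\ge n_1/(4r\mu)$. Also $\rho ag\le1/2$.

Let $n'\in(n/2,n]$ be a power of two. Take $r$ rows of a Hadamard matrix of order $n'$, multiply them by $a$, and repeat each $g$ times. Pad with zeros to obtain $X$. At least half of its rows vanish. Its $r$ nonzero singular values equal $a\sqrt{gn'}$, with $\|U_i\|_2^2\le1/g$ and $\|V_j\|_2^2\le r/n'$. Hence $X$ is $4\mu$-coherent, and
$$\|X\|_\star=\sqrt r\|X\|_{\mathrm F}\ge\frac{\sqrt{r\mu N}}{\sqrt8\,\lambda}.$$

The nonzero entries form $rn'$ cells, each consisting of the $g$ copies of one Hadamard entry. Call a cell *blank* if none of its entries has a dither between $0$ and $X_{ij}$. Cells are blank independently, with probability $e^{-\rho ag}>0.6$. With probability at least $1-e^{-crn}$, at least half are blank.

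Let $X^0$ be $X$ with the blank cells set to zero. It has the same bits as $X$ and at most $r$ distinct nonzero rows. Moreover,
$$\|X^0\|_\star\le\sqrt r\|X^0\|_{\mathrm F}\le\|X\|_\star/\sqrt2 .$$
At least $grn'/2\ge N/(16\mu)$ entries have changed. This proves (i).

For (ii), put $\gamma=\mu^{1/3}/(30\lambda)$. On the zero rows of $X$, let $D_{ij}=\gamma$, except that $D_{ij}=0$ when $\mathcal T_{ij}$ meets $[0,\gamma]$. On the other rows let $D$ vanish. With probability at least $1-e^{-crn}$ there are at most $2\rho\gamma N$ exceptions. Writing $D$ as a rank-one matrix minus the exceptions, we obtain
$$\|D\|_\star\le\gamma\sqrt N+\gamma\sqrt{2n_1\rho\gamma N}\le\frac{\sqrt{r\mu N}}{15\lambda}\le\Big(1-\frac1{\sqrt2}\Big)\|X\|_\star .$$
Thus $X^0+D\in\mathcal F_X\cap\mathcal B$. It has error $\gamma$ in at least $N/3$ entries. ∎

Take $\mu=\lambda$. Part (ii) gives $R_q\ge R_1\ge\lambda^{-2/3}/90$, and part (i) gives $R_q\ge(16\lambda)^{-1/q}$. A decoder returns the same estimate for $X$ and $X^0$, so it errs by at least $\frac12(16\lambda)^{-1/q}$ on one of them. ∎

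## Appendix C: Proof of Theorem 2

The converse is Lemma 3 with parameter $\min\{\mu/4,\lambda\}$.

For the upper bound let $Z\in\mathcal F_X$ and $H=Z-X$, so that $\|H\|_{\mathrm F}\le2\sqrt{rN}$. In both cases of the theorem, no point of $\mathcal T_{ij}\cap[-2,2]$ lies strictly between $X_{ij}$ and $Z_{ij}$. None of the events below depends on $Z$.

Put $L=\log n$ and $\mu_*=\lambda/(8KL^2)$, where $K$ is a large constant. The claim is trivial if $\mu_*<1$. Otherwise let
$$\mu_1=\min\{\mu,\mu_*\},\qquad\Gamma=L^2\sqrt{\mu_1rN}/\lambda .$$

**Step 1: truncation.** If $\mu\le\mu_*$, put $X_1=X$. Otherwise let $X_1$ retain the singular values of $X$ that are at least $s=\sqrt{N/(r\mu_*)}$. Its singular vectors then satisfy $\|U_i\|_2^2\le n_2/s^2$ and $\|V_j\|_2^2\le n_1/s^2$, and $\|X-X_1\|_\star\le rs$. In both cases $X_1$ is $\mu_1$-coherent and $\|X-X_1\|_\star\lesssim\Gamma$. From now on $U$, $V$ and $T$ refer to $X_1$.

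**Step 2: a certificate with prescribed signs.** We adapt the golfing scheme of Gross [20], with the leverage weights of [21]. Put
$$\ell_i=\|U_i\|_2^2+r/n_1,\qquad\ell'_j=\|V_j\|_2^2+r/n_2 .$$
Each family sums to at most $2r$ and is bounded by $\bar\ell=2\mu_1r/n_1\le1$. Let $\|A\|_w$ be the least $\beta$ such that, for all $i,j$,

- row $i$ of $A$ has norm at most $\beta\sqrt{\ell_i}$,
- column $j$ of $A$ has norm at most $\beta\sqrt{\ell'_j}$, and
- $|A_{ij}|\le\beta\sqrt{\ell_i\ell'_j}$.

The matrix $W^0=UV^\top$ has $\|W^0\|_w\le1$. Set
$$k_0=\lceil\log_2n\rceil,\qquad h_{ij}=KL(\ell_i+\ell'_j)/\rho,\qquad\pi_{ij}=1-e^{-\rho h_{ij}}.$$
Then $k_0h_{ij}\le1$ and $\rho h_{ij}/2\le\pi_{ij}\le\rho h_{ij}$.

In round $k\le k_0$, let $b^k_{ij}$ indicate that $\mathcal T_{ij}$ has a point whose distance from $X_{ij}$ lies in $((k-1)h_{ij},kh_{ij}]$. We look only below $X_{ij}$ if $W^{k-1}_{ij}\ge0$, and only above it otherwise. Given the earlier rounds, these indicators are independent with means $\pi_{ij}$. Define
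$$Y^k_{ij}=b^k_{ij}W^{k-1}_{ij}/\pi_{ij},\qquad\Xi^k=Y^k-W^{k-1},\qquad W^k=-\mathcal P_T\Xi^k .$$

Suppose $\|W^{k-1}\|_w\le\beta:=2^{1-k}$. Conditionally on the earlier rounds, the following hold.

- The entries of $\Xi^k$ are independent, centered and bounded by $\beta/(KL)$. Their variances sum to at most $2\beta^2/(KL)$ in each row and column.
- The terms of $\sum_j\Xi^k_{ij}V_j$ have norm at most $2\beta\sqrt{\ell_i}/(KL)$ and total variance at most $2\beta^2\ell_i/(KL)$. The same holds for columns.
- The sum $\sum b^k_{ij}|W^{k-1}_{ij}|$ has terms at most $\beta\bar\ell$. By Cauchy–Schwarz, its mean is at most $4KL\beta r\sqrt{n\bar\ell}$.

The matrix and scalar Bernstein inequalities [22] therefore give, with probability at least $1-n^{-4}$ when $K$ is large,
$$\|\Xi^k\|\le\frac\beta6,\qquad\|(\Xi^kV)_i\|_2\le\frac{\beta\sqrt{\ell_i}}6,\qquad\|((\Xi^k)^{\top}U)_j\|_2\le\frac{\beta\sqrt{\ell'_j}}6$$
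for all $i,j$, together with
$$\sum b^k_{ij}|W^{k-1}_{ij}|\lesssim L\beta r\sqrt{n\bar\ell}.$$
Each of the three terms of $\mathcal P_T\Xi^k$ then has $\|\cdot\|_w\le\beta/6$. Hence $\|W^k\|_w\le2^{-k}$, and the induction continues.

The sum $Y=\sum_kY^k$ satisfies $\mathcal P_TY=W^0-W^{k_0}$ and $\|\mathcal P_{T^\perp}Y\|\le1/3$. Our choice of sides and consistency give $Y^k_{ij}H_{ij}\ge-k_0h_{ij}|Y^k_{ij}|$. Consequently,
$$-\langle Y,H\rangle\le\frac{2k_0}\rho\sum_{k,i,j}b^k_{ij}|W^{k-1}_{ij}|\lesssim\frac{L^2r\sqrt{n\bar\ell}}\rho\lesssim\Gamma .$$
Also $|\langle W^{k_0},H\rangle|\le n^{-1}\sqrt{2r}\cdot2\sqrt{rN}\lesssim\Gamma$, since $r\lambda\le n$.

Let $E=\mathcal P_{T^\perp}H$. From (1) at $X_1$ and $\|Z\|_\star\le\|X\|_\star$,
$$\|E\|_\star\le2\|X-X_1\|_\star-\langle W^0,H\rangle\le C\Gamma+\tfrac13\|E\|_\star .$$
Thus $\|E\|_\star\lesssim\Gamma$.

**Step 3: the tail.** Let $\mathcal M$ be a Frobenius 1-net of the ball of radius $2\sqrt{rN}$ in $T$, with $\log|\mathcal M|\lesssim rnL$. Then $H=A+E'$ with $A\in\mathcal M$ and $\|E'\|_\star\le\|E\|_\star+\sqrt{2r}\lesssim\Gamma$.

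For dyadic $t\in[2/\lambda,1]$, let $b_{ij}$ indicate a point of $\mathcal T_{ij}$ in $(X_{ij},X_{ij}+t)$. With $\phi$ as in (5), consistency gives $\sum b_{ij}\phi(H_{ij})=0$. Apply Lemma 1 with $\phi_{ij}(x)=\phi(A_{ij}+x)$ and $u=C_1rnL$. Take a union bound over $A$, $t$ and the two signs of the error. As in (6), with probability at least $1-n^{-3}$,
$$f_H(2t)\lesssim\frac{L^2\sqrt{\mu_1}}{(\lambda t)^{3/2}}+\frac L{\lambda t}.$$
Using also $f_H\le1$, the mean absolute error after clipping is at most
$$\int_0^2f_H(t)\,dt\lesssim\frac{L^{4/3}\mu_1^{1/3}+L\log\lambda}\lambda\lesssim\frac{L^2\mu_1^{1/3}}\lambda .\qquad∎$$

## Appendix D: Proof of Theorem 3

Put $d=\rho n=2\lambda$ and $c_0=10^{-3}$. We treat both parts together, with the following parameters.

| Part | $\gamma$ | $\eta$ | $\theta$ |
|---|---|---|---|
| (a) | $c_0d^{-3/4}$ | $1$ | $0$ |
| (b) | $c_0^3d^{-5/6}$ | $c_0^2d^{-1/6}$ | $\eta$ |

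In both parts $\gamma d/\sqrt{\log n}\to\infty$ and $\gamma\log n\to0$. Call $Z\in\mathcal C_X$ *accurate* if $e_1(Z,X)\le\gamma/100$. We construct $X$ and a competitor $Z'\in\mathcal C_X\cap\mathcal B$ whose objective is smaller than that of every accurate matrix. This proves the theorem for both programs. All the events below have probability $1-o(1)$ and do not depend on $\kappa$.

### Case 1: $\kappa n\ge2\sqrt{\gamma d}$

Take $X=\mathbf 1\mathbf 1^\top$. Let $B$ indicate the entries with a dither in $[1-\gamma,1]$, so that $\|B\|_1\le2\gamma dn$. The matrix $Z'=(1-\gamma)X+\gamma B$ lies in $\mathcal C_X\cap\mathcal B$, and
$$\|Z'\|_\star\le(1-\gamma)n+\gamma n\sqrt{2\gamma d},\qquad\|Z'\|_{\mathrm F}^2\le(1-2\gamma+o(\gamma))n^2 .$$
An accurate $Z$ has $\|Z\|_\star\ge\|Z\|_{\mathrm F}\ge(1-\gamma/100)n$. Its objective exceeds that of $Z'$ by at least
$$\gamma n\big[(0.99-o(1))\kappa n-\sqrt{2\gamma d}\big]>0 .$$

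### Case 2: $\kappa n<2\sqrt{\gamma d}$

**Step 1: the matrix.** Let $S$ consist of the first $k=\lfloor n/d\rfloor$ rows, and let $F$ consist of the other $n_F=(1-o(1))n$ rows. With $v_j=(-1)^j$, put
$$X_S=\mathbf 1x^\top,\qquad X_F=\gamma\mathbf 1v^\top .$$
In part (b), $x=\mathbf 1$. In part (a), $x_j=1$ if the entries of $S\times\{j\}$ together have exactly one dither in $(0,1]$, and $x_j=0$ otherwise.

Let $w_j$ be the largest dither of $S\times\{j\}$ in $(0,x_j]$, and let $s(j)$ be its row. If there is none, let $w_j=0$ and choose $s(j)$ uniformly. The pairs $(w_j,s(j))$ are independent and identically distributed, and $s(j)$ is uniform and independent of $w_j$. Moreover,
$$\mathbb P(w_j\ge\tfrac12)\ge\tfrac12k\rho e^{-k\rho}\to\tfrac1{2e}.$$
Hence $J=\{j:w_j\ge1/2\}$ has $|J|\ge n/6$, and $\|w\|_2^2\ge n/24$. Put
$$\nu=\sqrt k\,\|w\|_2\le n/\sqrt d .$$

**Step 2: accurate matrices are expensive.** Define the $k\times n$ matrix $Y$ by $Y_{s(j),j}=w_j$, with zeros elsewhere. Its rows have disjoint supports, so $\sigma=\|Y\|$ is its largest row norm. Let $\delta=\sqrt{(\log n)/d}$. Bernstein's inequality, conditional on $w$, gives
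$$\|w\|_2^2/k\le\sigma^2\le(1+C\delta)\|w\|_2^2/k .$$
Since $|\sum_jv_j|\le1$, we have $\mathbb E\|Yv\|_2^2\le n+1$. Markov's inequality gives $\|Yv\|_2^2\le n\log n$. Consider
$$G=\begin{pmatrix}Y/\sigma\\ \mathbf 1v^\top/\sqrt{n_Fn}\end{pmatrix}.$$
The diagonal blocks of $GG^\top$ have norm one, and its off-diagonal blocks have norm $\|Yv\|_2/(\sigma\sqrt n)\lesssim\delta$. Thus $\|G\|\le1+C\delta$.

Every consistent $Z$ has $Z_{s(j),j}\ge w_j$ whenever $w_j>0$, so $\langle Y,Z_S\rangle\ge\|w\|_2^2$. If $Z$ is accurate, then also $\langle\mathbf 1v^\top,Z_F\rangle\ge\gamma n_Fn-\gamma n^2/100$. Since $\delta\nu=o(\gamma n)$, every accurate $Z$ satisfies
$$\|Z\|_\star\ge\frac{\langle G,Z\rangle}{\|G\|}\ge\nu+(0.99-o(1))\gamma n. \tag{7}$$

**Step 3: the competitor.** For $i\in S$, let $\tilde Y_{ij}=w_j$ if $\mathcal T_{ij}$ meets $((1-\eta)w_j,w_j]$, and let $\tilde Y_{ij}=0$ otherwise. In part (a), $\tilde Y=Y$. In part (b), given $w_j$, the number of further dithers of $S\times\{j\}$ in this interval is Poisson with mean at most $\eta$. In both parts, therefore, each column of $\tilde Y$ has at most $\log n$ nonzero entries, and
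$$\|\tilde Y\|_{\mathrm F}^2\le\|w\|_2^2+2\theta n .$$
Set
$$Z'_S=(1-\eta)\mathbf 1w^\top+\eta\tilde Y .$$
Each entry lies in $[0,x_j]$ and is at least as large as each of its dithers in $(0,x_j]$. So these rows are consistent.

For $i\in F$, let $\Omega_i$ be the set of $j$ for which $\mathcal T_{ij}$ meets $[-1,1]$. Call row $i$ *clean* if the columns of $\tilde Y$ indexed by $\Omega_i$ have disjoint supports. A row fails to be clean with probability at most
$$n^2(2\rho)^2k\rho^2\le4d^3/n=o(1).$$
By Markov's inequality, all but $o(n)$ rows of $F$ are clean.

Let $B_i\subset\Omega_i$ be the set of $j\in J$ for which $\mathcal T_{ij}$ has a point between $0$ and $X_{ij}$. Chernoff's bound gives $\sum_i|B_i|\le2\gamma dn$. For a clean row $i$, the indices $s(j)$ with $j\in B_i$ are distinct. We may thus define an $n_F\times k$ matrix $Q$ by
$$Q_{i,s(j)}=X_{ij}/w_j\qquad(i\text{ clean},\ j\in B_i),$$
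with zeros elsewhere. Then $\|Q\|_{\mathrm F}^2\le8\gamma^3dn$ and $\|Q\tilde Y\|_{\max}\le2\gamma\log n=o(1)$. For clean $i$ and $j\in\Omega_i$, the entry $(Q\tilde Y)_{ij}$ equals $X_{ij}$ if $j\in B_i$ and vanishes otherwise.

Let $D$ be $X_F$ with the entries $(i,j)$, for $i$ clean and $j\in J$, set to zero. Put
$$Z'_F=Q\tilde Y+D .$$
Its entries lie in $[-1,1]$, so consistency needs checking only for $j\in\Omega_i$. There, either $Z'_{ij}=X_{ij}$, or $Z'_{ij}=0$ and no dither lies between $0$ and $X_{ij}$. Hence $Z'\in\mathcal C_X\cap\mathcal B$.

**Step 4: the competitor is cheap.** The matrix $D$ is the sum of two rank-one blocks. One occupies the columns outside $J$, and the other occupies the unclean rows within the columns of $J$. Therefore
$$\|D\|_\star\le(\sqrt{5/6}+o(1))\gamma n .$$
The remainder of $Z'$ factors as
$$\begin{pmatrix}Z'_S\\Q\tilde Y\end{pmatrix}=\begin{pmatrix}\sqrt{1-\eta}\,\mathbf 1&\sqrt\eta\,I_k\\0&Q/\sqrt\eta\end{pmatrix}\begin{pmatrix}\sqrt{1-\eta}\,w^\top\\\sqrt\eta\,\tilde Y\end{pmatrix}.$$
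Its nuclear norm is at most the product of the Frobenius norms of the factors. By the arithmetic–geometric mean inequality, this product is at most
$$\sqrt{k+\|Q\|_{\mathrm F}^2/\eta}\;\sqrt{\|w\|_2^2+2\eta\theta n}\le\nu+\frac n{\sqrt d}\Big(\frac{8\gamma^3d^2}\eta+24\eta\theta\Big).$$
The last term equals $8c_0^2\gamma n$ in part (a) and $(8c_0^4+24c_0)\gamma n$ in part (b). For large $n$ we conclude that
$$\|Z'\|_\star\le\nu+0.95\gamma n .$$

Finally, $\|Z'\|_{\mathrm F}\le\|Z'\|_\star\le2n/\sqrt d$, so
$$\frac\kappa2\|Z'\|_{\mathrm F}^2\le\frac{4\gamma n}{\sqrt{\gamma d}}=o(\gamma n).$$
By (7), no accurate matrix is a minimizer. ∎

## References

[1] A. Eamaz, F. Yeganegi, and M. Soltanalian, "From quasi-isometric embeddings to finite-volume property: A theoretical framework for quantized matrix completion," arXiv:2311.05052.

[2] A. Eamaz, F. Yeganegi, and M. Soltanalian, "Matrix completion from one-bit dither samples," arXiv:2310.03224.

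[3] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Inf. Inference*, 2014.

[4] T. T. Cai and W.-X. Zhou, "A max-norm constrained minimization approach to 1-bit matrix completion," *J. Mach. Learn. Res.*, 2013.

[5] J. Chen, C.-L. Wang, M. K. Ng, and D. Wang, "High dimensional statistical estimation under uniformly dithered one-bit quantization," *IEEE Trans. Inf. Theory*, 2023.

[6] A. Moshtaghpour, L. Jacques, V. Cambareri, K. Degraux, and C. De Vleeschouwer, "Consistent basis pursuit for signal and matrix estimates in quantized compressed sensing," *IEEE Signal Process. Lett.*, 2016.

[7] S. Oymak and B. Recht, "Near-optimal bounds for binary embeddings of arbitrary sets," arXiv:1512.04433.

[8] H. C. Jung, J. Maly, L. Palzer, and A. Stollenwerk, "Quantized compressed sensing by rectified linear units," *IEEE Trans. Inf. Theory*, 2021.

[9] S. Dirksen, S. Mendelson, and A. Stollenwerk, "Sharp estimates on random hyperplane tessellations," *SIAM J. Math. Data Sci.*, 2022.

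[10] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750.

[11] S. Stojanovic, K. Donhauser, and F. Yang, "Tight bounds for maximum $\ell_1$-margin classifiers," in *Proc. ALT*, 2024.

[12] F. Krahmer and D. Stöger, "On the convex geometry of blind deconvolution and matrix completion," *Comm. Pure Appl. Math.*, 2021.

[13] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," in *Proc. NIPS*, 2004.

[14] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

[15] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures Algorithms*, 2017.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

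[17] T. Klein and E. Rio, "Concentration around the mean for maxima of empirical processes," *Ann. Probab.*, 2005.

[18] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, "Complexity measures of sign matrices," *Combinatorica*, 2007.

[19] N. Alon and B. Klartag, "Optimal compression of approximate inner products and dimension reduction," in *Proc. FOCS*, 2017.

[20] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[21] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, "Completing any low-rank matrix, provably," *J. Mach. Learn. Res.*, 2015.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
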